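# One Small Step for StopGrads: Divergence, Analytic Continuation, and Optimal Step Sizes for Flow Map Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopgrad flow map objectives such as MeanFlow converge under functional semi-gradient flow from every $C^1$ initialization, yet a finite step size can make them diverge. We ask which step-size schedules reach the true flow map, and how many steps they need. We show that semi-gradient descent performs *analytic continuation* along probability-flow trajectories. With constant steps, however small, it follows the flow only up to a time determined by the Szegő curve. For Eulerian objectives, a nonincreasing schedule converges from every analytic initialization if and only if $\sum\eta_n=\infty$ and $n\eta_n\to0$. A regular smoothness class admits a convergent schedule exactly when it is quasi-analytic. For analyticity radius $\rho$, the optimal number of steps to accuracy $\varepsilon$ is $e^{\Theta(1/\rho)}\log(1/\varepsilon)$, and an explicit schedule attains it. The Lagrangian objective has an additional nonlinear instability. We overcome it with increasing steps interleaved with a few long ones, using $\mathrm{polylog}(1/\varepsilon)$ steps in total.

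## 1 Introduction

Flow maps sample a probability-flow ODE in one or a few network evaluations. MeanFlow [3], improved MeanFlow (iMF) [4], and the slim variants [1] of Eulerian and Lagrangian self-distillation (ESD, LSD) [5] train them by regression onto a stopgrad target that contains the model's own derivatives.

Shen et al. [1] solved the resulting dynamics in function space and continuous time. The learned map composes the initial map with the true one, and the "hand-off" between them moves until only the true map remains. They also note that a unit step is a fixed-point iteration, as in reinforcement learning. Nath et al. [2] derived the same closed form and showed that each constant step diverges from some compactly supported perturbation of the solution.

The closed form raises a question. At any positive optimization time it uses the velocity along a whole segment of a trajectory. A finite number of updates uses only finitely many derivatives at the starting point. *Can any sequence of steps carry out the hand-off, and at what cost?* We answer this as follows.

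$\star$ **We give a discrete hand-off principle** (§3). Descent extrapolates the continuous flow from its Taylor coefficients at optimization time zero. In particular, after $n$ MeanFlow updates the one-step generator depends on only the first $n$ moments of the data.

$\star$ **We find the exact time at which small constant steps leave the flow** (§4). No adversarial initialization is needed. For standard Gaussian data and the pretrained initialization, the time is about $1.954$ for all four objectives (§7).

$\star$ **We characterize the convergent nonincreasing schedules for MeanFlow, iMF and slim ESD** (§5.1). The Robbins–Monro conditions do not suffice. Whether any schedule works is decided by the Denjoy–Carleman condition.

$\star$ **We determine their iteration complexity** (§5.2). The lower bound also covers momentum and adaptive scalar steps. Plain descent matches it up to the constant in the exponent.

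$\star$ **We prove finite-step convergence for slim LSD with nonlinear velocities** (§6). We also give an example that Eulerian descent solves in one step and on which Lagrangian descent diverges.

## 2 StopGrads in Function Space: from Flow to Descent

**Flow maps.** Let $F^*(t,u,x)$ be the solution at time $u$ of $\dot X_s=v(s,X_s)$, $X_t=x$. Models have the form $F=x+(u-t)f$ on $\{0\le t\le u\le1\}\times\mathbb R^d$. We call a model *pretrained* if $f(t,t,\cdot)=v(t,\cdot)$.

**Standing conditions.** Initializations are smooth. The velocity is real-analytic on $[0,1]\times\mathbb R^d$ and $L$-Lipschitz in $x$. This holds for the linear interpolant from an independent Gaussian base whenever the data law is a compactly supported law convolved with an isotropic Gaussian. Networks built from affine layers, SiLU, GELU, softmax and sinusoidal embeddings are also analytic.

**Semi-gradient descent.** In the $L^2$ geometry of the training distribution, each objective has semi-gradient $g[f]=f-T[f]$, where $T[f]$ is the conditional mean of its target [1, Theorem 1]. With steps $\eta_n>0$, descent is

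$$f_n=f_{n-1}-\eta_n g[f_{n-1}]=(1-\eta_n)f_{n-1}+\eta_nT[f_{n-1}].$$

This also describes a moving-average teacher whose student solves each regression exactly. Substituting the semi-gradients computed in [1] gives

$$\text{Eulerian:}\quad F_n=F_{n-1}+\eta_n(u-t)\big(\partial_tF_{n-1}+(\partial_xF_{n-1})\,v(t,x)\big),\tag{1}$$

$$\text{Lagrangian:}\quad F_n=F_{n-1}-\eta_n(u-t)\big(\partial_uF_{n-1}-v(u,F_{n-1})\big).\tag{2}$$

MeanFlow follows (1) from any initialization. From a pretrained initialization, iMF and slim ESD follow (1), and slim LSD follows (2). Their semi-gradients then vanish at $t=u$, so the iterates stay pretrained.

For lower bounds we allow more than descent.

> **Definition 1.** A *first-order method* chooses $f_n\in f_0+\operatorname{span}\{g[f_0],\dots,g[f_{n-1}]\}$. The scalar coefficients may depend on the problem in any way.

## 3 Discrete Hand-off Principle

Fix $(t,u,x)$ and let $E_n=F_n(t,u,x)-F^*(t,u,x)$. For $q\in[0,1]$, define the *profile* of $F_n$ by

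$$\begin{aligned}\text{Eulerian:}\quad&\phi_n(q)=F_n\big(s,u,F^*(t,s,x)\big)-F^*(t,u,x),&&s=u-q(u-t),\\ \text{Lagrangian:}\quad&\phi_n(q)=F^*\big(s,u,F_n(t,s,x)\big)-F^*(t,u,x),&&s=t+q(u-t).\end{aligned}$$

Then $\phi_n(0)=0$ and $\phi_n(1)=E_n$. Put $h(y)=\phi_0(e^{-y})$ and $D=d/dy$. By the closed form in [1], $h(\tau)$ is the error of the continuous flow at optimization time $\tau$.

> **Theorem 1 (Discrete hand-off).** For Eulerian descent, and for Lagrangian descent when $v$ is affine in $x$,
> $$\phi_n=\phi_{n-1}-\eta_nq\,\phi_{n-1}',\qquad E_n=\Big[\prod_{j=1}^n(1+\eta_jD)\,h\Big](0).\tag{3}$$
> More generally, every first-order method has $E_n=[P(D)h](0)$ for some polynomial $P$ with $\deg P\le n$ and $P(0)=1$.

The proof is in §A. The flow evaluates $h$ at large arguments, whereas descent must predict those values from $h(0),\dots,h^{(n)}(0)$. This has a concrete consequence for generative modeling.

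> **Corollary 1 (One moment per update).** Let $\mathbf x_t=(1-t)\mathbf x_0+t\mathbf x_1$, with $\mathbf x_0\sim\mathcal N(0,I)$ independent of $\mathbf x_1$. Suppose two data laws have finite moments that agree up to order $n$. From the same initialization and schedule, MeanFlow descent produces the same generator $F_n(0,1,\cdot)$ for both.

For example, take the uniform laws on the even and odd halves of $\{\pm1\}^d$, smoothed by the same Gaussian. Their generators coincide for the first $d-1$ updates.

## 4 Divergence under Constant Steps

The *Szegő domain* is $\mathcal S=\{z\in\mathbb C:|z|<1,\ |ze^{1-z}|<1\}$, a star-shaped neighborhood of $0$. For analytic $F_0$, define the *horizon*

$$\tau^*=\sup\{\tau>0:\text{the germ of }h\text{ at }0\text{ extends holomorphically to }\tau\mathcal S\}.$$

It is positive, and it is finite unless $h$ is entire.

> **Theorem 2 (Szegő horizon).** In the setting of Theorem 1, let $F_0$ be analytic.
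>
> **(a)** If $\phi_0$ is not a polynomial, every constant step gives $\limsup_n|E_n|^{1/n}=\infty$.
>
> **(b)** Let $E_n(\tau)$ be the error after $n$ steps of size $\tau/n$. If $\tau<\tau^*$, then $E_n(\tau)=h(\tau)+O(1/n)$. If $\tau>\tau^*$, then $\limsup_n|E_n(\tau)|^{1/n}>1$.
>
> **(c)** If $\tau^*<\infty$, then $(E_n)$ is unbounded for every nonincreasing schedule with $n\eta_n\to\infty$.

The proof is in §C. By (b), the flow is the small-step limit of descent only up to the horizon. Part (c) covers $\eta_n=cn^{-\alpha}$ with $\frac12<\alpha<1$, although these steps satisfy $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$.

## 5 Convergence for Eulerian Objectives

### 5.1 Which schedules converge?

Fix $1\le w_1\le w_2\le\cdots$ with $\sup_nw_{2n}/w_n<\infty$, and put $M_k=k!\,w_1\cdots w_k$. An initialization belongs to $C^w$ if, on each compact set, there are $C,a$ with $|\partial^\beta F_0|\le Ca^{|\beta|}M_{|\beta|}$ for all $\beta$. The choice $w_n=1$ gives analytic functions, and $w_n=n^\gamma$ gives the Gevrey classes.

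> **Theorem 3 (Convergent schedules).**
>
> **(a)** A nonincreasing schedule makes (1) converge pointwise to $F^*$ from every initialization in $C^w$ if and only if
> $$\sum_n\eta_n=\infty\qquad\text{and}\qquad n\,w_n\,\eta_n\to0.$$
> In that case, on every compact set, $|F_n-F^*|\le C\exp(-\eta_1-\dots-\eta_n)$.
>
> **(b)** Such a schedule exists if $\sum_n1/(nw_n)=\infty$. Otherwise, there is an initialization in $C^w$ whose error at $(t,u)=(0,1)$ is nonzero and is never changed by any first-order method.
>
> All counterexamples can be chosen pretrained.

The proof is in §D.1. Every schedule in (a) recovers the rate $e^{-\tau}$ of the flow. The condition in (b) is the Denjoy–Carleman criterion for $C^w$ to be quasi-analytic, meaning that its elements are determined by their derivatives at one point.

### 5.2 How many steps are needed?

The schedules of Theorem 3 guarantee only the rate $n^{-o(1)}$. Knowing the target accuracy allows much faster convergence.

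Call $F_0$ *$(\rho,B)$-analytic* on a set $\mathcal K$ of triples if each corresponding profile $\phi_0$ extends holomorphically to $U_\rho=\{q\in\mathbb C:\operatorname{dist}(q,[0,1])<\rho\}$ with $|\phi_0|\le B$. On a compact set, every analytic initialization has this property for some $\rho$ and $B$.

> **Theorem 4 (Iteration complexity).** Let $0<\rho\le1$ and $0<\varepsilon\le B/4$.
>
> **(a)** Put $\kappa=\lceil\log_2(2B/\varepsilon)\rceil$ and
> $$\eta_n=\frac1n\quad(n<\kappa),\qquad\eta_n=\frac1{n\,(8+\log(n/\kappa))}\quad(n\ge\kappa).\tag{4}$$
> If $F_0$ is $(\rho,B)$-analytic on $\mathcal K$, then (1) satisfies $\sup_{\mathcal K}|F_n-F^*|\le\varepsilon$ for all $n\ge\kappa\,e^{64/\rho}$.
>
> **(b)** For every velocity and every $n$ with $n+1<\frac15e^{\pi/(2\rho)}\log\frac B{2\varepsilon}$, there is a pretrained initialization, $(\rho,B)$-analytic everywhere, on which every first-order method has $|F_n(0,1,x)-F^*(0,1,x)|>\varepsilon$ for all $x$.

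The proof is in §D.2. By (3), a step of size $1/k$ removes the $q^k$ term of the profile. The first phase of (4) therefore leaves an error of order $q^\kappa$, possibly with a very large coefficient. The second phase imitates the flow, which damps such an error at rate $\kappa$. The schedule does not need to know $\rho$, and dimension enters only through $\rho$ and $B$.

## 6 Convergence for the Lagrangian Objective

The two continuous flows have mirror-image solutions. Finite steps break this symmetry, because (1) is affine in $F$ and (2) is not.

> **Proposition 1 (Nonlinear instability).** Let $d=1$ and $v(t,x)=-x^3$. For any integer $\nu\ge2$ and any $\delta>0$, take
> $$F_0=F^*+\delta(u-t)^\nu,\qquad\eta_n=\frac1{\nu+(2\nu+1)(n-1)}.$$
> Eulerian descent has $F_n=F^*$ for all $n\ge1$. Lagrangian descent has $\sup_n|F_n(t,u,0)|=\infty$ for every $t<u$.

This velocity is not globally Lipschitz. However, its forward flow exists globally, and both hand-off formulas converge to it.

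The nonlinearity turns an amplified mode into a higher one, which the later, smaller steps amplify again. This suggests taking the smallest steps first.

> **Theorem 5 (Lagrangian convergence).** Let $F_0$ be analytic and $\mathcal K$ compact. There are $c,C>0$ such that, for each $0<\varepsilon<1/e$, some schedule of length $n\le C\log^C(1/\varepsilon)$ makes (2) satisfy $\sup_{\mathcal K}|F_n-F^*|\le\varepsilon$. The schedule contains $K\le C\log(1/\varepsilon)$ long steps $1,\frac12,\dots,\frac1K$, in that order. Every other step is $\eta_i=c/(n+1+K-i)$.

Both proofs are in §E. Theorem 5 does not require $F_0$ to be close to $F^*$. The key idea is that, with $j$ steps remaining, only $2j$ derivatives of the residual need to be controlled. This permits a step of order $1/(j+K)$.

## 7 A Gaussian Case Study

Let both endpoint laws be $\mathcal N(0,1)$. Then $v(s,x)=\dot\sigma_sx/\sigma_s$ with $\sigma_s^2=s^2+(1-s)^2$, and $F^*(0,1,x)=x$. Initialize from perfect flow matching, $f_0(t,u,x)=v(t,x)$. At $(0,1,x)$ both profiles equal $x(1-q)/\sigma_q-x$. All four objectives therefore have

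$$h(y)=x\,\frac{e^y-1}{\sqrt{1+(e^y-1)^2}}-x.$$

**Constant steps.** Since $1+D=e^{-y}De^y$, unit steps give $F_n(0,1,x)=x\,D^{n+1}\sqrt{1+(e^y-1)^2}\,\big|_{y=0}$. The exact values are:

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $F_n(0,1,x)/x$ | 0 | 1 | 3 | 4 | −15 | −119 | −42 | 5419 | 39315 |

For $x\neq0$, the singularities of $h$ are $\log(1\pm i)+2\pi i\mathbb Z$. With $\zeta=\log(1+i)$, the horizon is the root $\tau>|\zeta|$ of $\tau=|\zeta|e^{1-\operatorname{Re}\zeta/\tau}$, namely $\tau^*\approx1.954$.

**Decaying steps.** The steps $cn^{-\alpha}$ diverge for all $c>0$ and $0<\alpha<1$. The steps $1/(n\log(n+1))$ give error $O(1/\log n)$. Schedule (4) reaches error $\varepsilon$ in $O(\log(1/\varepsilon))$ steps.

## 8 Related work

**Flow maps and stopgrads.** Stationary points of stopgrad flow map objectives are studied in [1, 6, 7], and continuous-time convergence in [1, 2]. The closest finite-step results are those of Nath et al. [2], whose geometry multiplies the update by the sampling density. Besides their counterexample, they show that normalized MeanFlow descent approaches an $O(\sqrt\eta)$ neighborhood of the solution, assuming that the squared residual norms grow at most linearly. **Our convergence theorems reach any accuracy without assumptions on the iterates**, and in the Eulerian case they come with converses.

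**Analytic continuation.** The instability of explicit steps for transport equations is classical, as is the domain-of-dependence obstruction [8]. The domain $\mathcal S$ comes from Szegő's study of the exponential series [9], and the generating identity in §C is the usual Lagrange inversion behind Abel series. Recovering quasi-analytic functions from their derivatives goes back to Carleman and Bang; see [10]. Products of first-order operators appear in Hirschman–Widder inversion [11] and Badalyan's quasi-power series [12]. Our test function in §D.1 adapts Bang's construction [13]. Trefethen [14] quantified the exponential cost of continuation along a strip, with the same constant $\pi/2$ as in Theorem 4(b). Carrying fewer derivatives as continuation proceeds is a principle of Henrici's algorithm [15]. Our contribution is to identify stopgrad descent with this problem and to determine what its step sizes can achieve.

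## 9 Discussion

Continuous-time flow map training needs only one derivative of the initialization. Its Eulerian finite-step version needs quasi-analyticity, and its worst-case cost is exponential in $1/\rho$. The cause is the exact derivative in the target. Suppose it is replaced by a one-sided difference along the true trajectory, over a fraction $\delta\in[\eta,1]$ of the gap. The update becomes the upwind scheme

$$\phi_n(q)=(1-\eta/\delta)\,\phi_{n-1}(q)+(\eta/\delta)\,\phi_{n-1}\big((1-\delta)q\big),$$

and $|\phi_0(q)|\le Cq$ gives $|\phi_n(q)|\le C(1-\eta)^nq$ by induction.

**Limitations.** As in [1], we use exact population semi-gradients in function space. A finite network couples different inputs, so our lower bounds do not automatically apply to it. The constants $\pi/2$ and $64$ in Theorem 4 do not match. We have not shown that the Lagrangian step count is optimal, nor decided whether one nonincreasing schedule handles every analytic Lagrangian problem.

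## A Proofs of Theorem 1 and Corollary 1

**Theorem 1.** In the Eulerian case, the chain rule gives

$$\phi_{n-1}'(q)=-(u-t)\big(\partial_tF_{n-1}+(\partial_xF_{n-1})v\big)\big(s,u,F^*(t,s,x)\big).$$

Evaluate (1) at this point and use $u-s=q(u-t)$ to get the recursion.

In the Lagrangian case with affine $v$, the map $F^*(s,u,\cdot)$ is affine, with linear part $J_s$. The transport equation for $F^*$ gives

$$\phi_{n-1}'(q)=(u-t)J_s\big(\partial_uF_{n-1}(t,s,x)-v(s,F_{n-1}(t,s,x))\big).$$

Also $\phi_n-\phi_{n-1}=J_s(F_n-F_{n-1})(t,s,x)$, so (2) yields the same recursion.

The substitution $q=e^{-y}$ turns $-q\partial_q$ into $D$, which proves (3). For a first-order method, these computations give $\phi_n\in\phi_0+\operatorname{span}\{q\phi_j':j<n\}$. The last claim follows by induction. ∎

**Corollary 1.** Let $\varphi$ be the standard Gaussian density and $G=\varphi\big((x-t\mathbf x_1)/(1-t)\big)$. Then

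$$v(t,x)=\frac1{1-t}\Big(\frac{\mathbb E[\mathbf x_1G]}{\mathbb E[G]}-x\Big).$$

Finite moments justify differentiating under the expectations. At $t=0$, $\partial_t^kG$ is a polynomial in $\mathbf x_1$ of degree at most $k$. Hence the functions $\partial_t^kv(0,\cdot)$ agree for the two laws when $k\le n-1$. Differentiating (1) and inducting on $j$ shows that $\partial_t^kF_j(0,1,\cdot)$ agree whenever $j+k\le n$. ∎

## B Three Lemmas

> **Lemma 1.** For a nonincreasing schedule in (3), $|h^{(k)}(0)|\le(2/\eta_k)^k\max_{n\le k}|E_n|$.

*Proof.* Let $h_n=\prod_{j\le n}(1+\eta_jD)h$ and $b_i=\max_{n\le k-i}|h_n^{(i)}(0)|$. Since $h_n^{(i+1)}=(h_{n+1}^{(i)}-h_n^{(i)})/\eta_{n+1}$, we have $b_{i+1}\le2b_i/\eta_k$. ∎

> **Lemma 2.** Let $\delta_1\ge\dots\ge\delta_N>0$ satisfy $\delta_j\le c_j/j$, with $c_j$ nonincreasing. For smooth $h$ on $[0,\infty)$,
> $$\Big|\Big[\prod_{j=1}^N(1+\delta_jD)h\Big](0)\Big|\le\sum_{k=0}^N\frac{5^k(c_1\cdots c_k)^2}{(2k)!}\,\sup_{y\ge\delta_{k+1}+\dots+\delta_N}|h^{(2k)}(y)|.$$

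*Proof.* Let $S_sh=h(\cdot+s)$. Taylor's formula reads

$$1+\delta D=S_\delta-\int_0^\delta(\delta-s)S_sD^2\,ds.$$

These operators commute. Expand the product, choosing the integral term on a set $J$ of $k$ indices. The result is $\prod_{j\in J}(\delta_j^2/2)$ times an average of $\pm h^{(2k)}$ over points $y\ge\sum_{j\notin J}\delta_j\ge\delta_{k+1}+\dots+\delta_N$. Euler's product for $\sinh$ gives

$$\sum_{|J|=k}\prod_{j\in J}\delta_j^2\le(c_1\cdots c_k)^2\sum_{j_1<\dots<j_k}\frac1{(j_1\cdots j_k)^2}=(c_1\cdots c_k)^2\frac{\pi^{2k}}{(2k+1)!}.$$

Finally, $\pi^2/2<5$. ∎

For a smooth function on $[0,1]$, write $[\gamma]_{m,r}=\sum_{k=1}^m\frac{r^k}{k!}\sup|\gamma^{(k)}|$.

> **Lemma 3.** Let $\gamma$ be a curve in $\mathbb R^N$ along which $|\partial^\beta G|\le Ca^{|\beta|}|\beta|!$ for $1\le|\beta|\le m$. If $[\gamma]_{m,r}\le1/(2Na)$, then $[G\circ\gamma]_{m,r}\le2CNa\,[\gamma]_{m,r}$.

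*Proof.* Put $\Gamma(z)=[\gamma]_{m,z}$. By Faà di Bruno's formula, for $1\le k\le m$, the quantity $\sup|(G\circ\gamma)^{(k)}|/k!$ is at most the $z^k$ coefficient of

$$C\sum_{|\beta|\ge1}\frac{|\beta|!}{\beta!}(a\Gamma(z))^{|\beta|}=C\sum_{i\ge1}(Na\Gamma(z))^i.$$

All coefficients are nonnegative, so we may evaluate at $z=r$. ∎

## C Proof of Theorem 2

**(a)** Suppose $|E_n|\le C^{n+1}$ for some $C\ge1$. By Lemma 1 and the identity theorem, $h$ extends to an entire function with $|h(y)|\le Ce^{a|y|}$, where $a=2C/\eta$. Write $\phi_0(q)=\sum a_kq^k$ near $0$. Then $h(y)=\sum a_ke^{-ky}$ on a right half-plane, so $h$ is $2\pi i$-periodic. Cauchy's theorem gives, for every real $y$,

$$a_k=\frac1{2\pi}\int_{-\pi}^{\pi}h(y+i\theta)\,e^{k(y+i\theta)}\,d\theta.$$

Letting $y\to-\infty$ shows that $a_k=0$ for $k>a$. Thus $\phi_0$ is a polynomial.

**(b)** By (3) and comparison of coefficients, integration over a small circle gives

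$$E_n(\tau)=\sum_{k=0}^n\binom nk\Big(\frac\tau n\Big)^kh^{(k)}(0)=\frac{n!\,e^n}{n^n}\,\frac1{2\pi i}\oint\frac{h(\tau z)}{(ze^{1-z})^n}\frac{dz}z.\tag{5}$$

The prefactor $n!e^n/n^n$ is of order $\sqrt n$.

*Divergence.* Suppose $\limsup|E_n(\tau)|^{1/n}\le1$. Then $\Psi(w)=h(0)+\sum_{n\ge1}\frac{n^n}{n!}E_n(\tau)w^n$ is holomorphic for $|w|<1/e$. Summing the geometric series from (5) gives, for small $z$,

$$\Psi(ze^{-z})=\frac1{2\pi i}\oint\frac{h(\tau\zeta)}{\zeta-ze^{\zeta-z}}\,d\zeta=\frac{h(\tau z)}{1-z}.$$

So $(1-z)\Psi(ze^{-z})$ extends $h(\tau z)$ to $\mathcal S$, and $\tau\le\tau^*$.

*Convergence.* The function $r\mapsto re^{1-r\cos\theta}$ is strictly increasing on $[0,1]$. Hence $\mathcal S=\{re^{i\theta}:r<r(\theta)\}$, where $r(\cdot)$ is continuous, $r(0)=1$, and $r(\theta)$ is smooth and less than $1$ for $0<|\theta|\le\pi$.

Let $\tau<\tau^*$ and choose $\delta>0$ with $(1+2\delta)\tau<\tau^*$. Deform the contour in (5) to $|z|=\min\{1,(1+\delta)r(\theta)\}$. Near $z=1$ this is the unit circle, where $|ze^{1-z}|=e^{1-\cos\theta}$. On the rest of the contour, $|ze^{1-z}|\ge1+c$ for some $c>0$.

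Applied to an affine function of $z$, formula (5) returns its value at $1$. Subtracting the tangent to $h(\tau z)$ at $z=1$ therefore gives

$$|E_n(\tau)-h(\tau)|\le C\sqrt n\Big(\int_{-\pi}^{\pi}\theta^2e^{-n(1-\cos\theta)}d\theta+(1+c)^{-n}\Big)=O(1/n).$$

**(c)** If $|E_n|\le C$ for all $n$, Lemma 1 gives $(|h^{(k)}(0)|/k!)^{1/k}\le2eC^{1/k}/(k\eta_k)\to0$. Then $h$ is entire and $\tau^*=\infty$. ∎

## D Proofs for Eulerian Objectives

Our counterexamples have the form $F_0=F^*+\Phi(u-t)\,\xi$, where $\xi$ is a unit vector and $\Phi(0)=\Phi'(0)=0$. They are pretrained, and their profiles are $\Phi(q(u-t))\,\xi$. We evaluate their errors at $(t,u)=(0,1)$.

### D.1 Proof of Theorem 3

Write $W_k=w_1\cdots w_k$, $\mu_k=kw_k$ and $\tau_n=\eta_1+\dots+\eta_n$. Fix $\omega$ with $w_{2n}\le\omega w_n$.

*Sufficiency.* Over a compact set of triples, the curves $q\mapsto(s,u,F^*(t,s,x))$ satisfy uniform analytic bounds. Apply Lemma 3 to $G=F_0$, with $CW_m$ in place of $C$ and a small $r$ independent of $m$. This gives $|\phi_0^{(m)}|\le Ca^mM_m$ on $[0,1]$ for some $a\ge1$.

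For $m\ge1$ and $q=e^{-y}$, we have $h^{(m)}(y)=(-1)^m\sum_{k=1}^mS(m,k)\,q^k\phi_0^{(k)}(q)$. The Stirling numbers satisfy $\sum_kS(m,k)k!\le2^mm!$, because every ordered set partition arises by cutting a permutation. After enlarging $C$,

$$|h^{(m)}(y)|\le C(2a)^mM_me^{-y}\qquad(m\ge0,\ y\ge0),$$

where the case $m=0$ uses $\phi_0(0)=0$.

Let $\epsilon_j=\sup_{i\ge j}iw_{2i}\eta_i$, which decreases to $0$. Apply Lemma 2 with $c_j=\epsilon_j/w_{2j}$. Since $W_{2k}\le\prod_{j\le k}w_{2j}^2$ and $\tau_k\le k\eta_1$,

$$|E_n|\le Ce^{-\tau_n}\sum_{k\ge0}(20a^2e^{\eta_1})^k(\epsilon_1\cdots\epsilon_k)^2.$$

The series converges by the ratio test.

*Necessity of $\sum\eta_n=\infty$.* If the sum is finite, some integer $k\ge2$ has $k\eta_j\ne1$ for all $j$, since the harmonic series diverges. For $\Phi=q^k$, the error $\prod_{j\le n}(1-k\eta_j)\,\xi$ has a nonzero limit.

*Necessity of $nw_n\eta_n\to0$.* Fix $\Lambda\ge2$ and take

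$$\Phi(q)=\sum_{k\ge1}2^{-k}M_k\,\mu_k^{-k}\,q^{\lceil\Lambda\mu_k\rceil}.$$

Since $M_k=\mu_1\cdots\mu_k$ and $\mu_k$ increases, $M_k\mu_k^{m-k}\le M_m$ for all $m\ge0$. Thus $|\Phi^{(m)}|\le(2\Lambda)^mM_m$ on $[0,1]$, and $F_0\in C^w$.

All terms in $h^{(k)}(0)$ have the same sign, so $|h^{(k)}(0)|\ge(\Lambda/2)^kM_k$. If the errors are bounded, Lemma 1 gives $\limsup\eta_kM_k^{1/k}\le4/\Lambda$. As $\Lambda$ is arbitrary, $\eta_kM_k^{1/k}\to0$.

Finally, $w_k\le\omega^{1+\log_2(k/j)}w_j$ for $j\le k$, and $\sum_{j\le k}\log_2(k/j)\le2k$. Hence $M_k^{1/k}\ge kw_k/(e\omega^3)$, which completes (a).

*Part (b).* If $\sum1/\mu_n=\infty$, take $\eta_n=(\mu_n\sum_{j\le n}1/\mu_j)^{-1}$. This schedule decreases, has $\mu_n\eta_n\to0$, and is not summable by the Abel–Dini theorem.

Otherwise we use [16, Theorem 1.3.5]: for a summable sequence $a_0\ge a_1\ge\dots>0$, there is a smooth $b$ on $\mathbb R$, supported in $[0,\sum a_j]$, with $\int b=1$ and $|b^{(k)}|\le2^k/(a_0\cdots a_k)$. Take $a_j=c/\mu_{j+1}$ with sum $\frac12$, and let $\Phi(q)=\int_0^qb$. Then $F_0\in C^w$ and $\Phi=1$ near $q=1$. By Theorem 1, every first-order method has $E_n=\xi$ for all $n$. ∎

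### D.2 Proof of Theorem 4

**(a)** *Long steps.* Induction using (3) gives

$$\phi_{k-1}'(q)=\frac{(-q)^{k-1}}{(k-1)!}\,\phi_0^{(k)}(q)\qquad(1\le k\le\kappa).$$

On the convex set $U_{\rho/2}$, Cauchy's estimate gives $|\phi_0^{(\kappa)}|\le B\kappa!(2/\rho)^\kappa$. Integrating from $0$,

$$|\phi_{\kappa-1}(q)|\le B\,(2|q|/\rho)^\kappa\qquad(q\in U_{\rho/2}).\tag{6}$$

*Short steps.* Put $N=n-\kappa+1$ and $\ell_j=1+\frac18\log(1+j/\kappa)$. The remaining steps are

$$\delta_j=\frac1{8(\kappa+j-1)\ell_{j-1}}\ge\log\frac{\ell_j}{\ell_{j-1}},\qquad1\le j\le N.$$

We apply Lemma 2 to $\tilde h(y)=\phi_{\kappa-1}(e^{-y})$, with $c_j=1/(8\ell_{j-1})$. The assumption on $n$ gives $\ell_N\ge8/\rho$. The $k$-th supremum in the lemma therefore involves only $y\ge0$ with $e^{-y}\le\ell_k/\ell_N\le\rho\ell_k/8$.

For such $y$ and complex $|z|\le1/(2\ell_k)$, we have $|e^{-y-z}-e^{-y}|\le\rho/8$ and $|e^{-y-z}|\le\rho\ell_k/4$. By (6) and Cauchy's estimate,

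$$|\tilde h^{(2k)}(y)|\le(2k)!\,(2\ell_k)^{2k}\,B\,(\ell_k/2)^\kappa.$$

Consequently,

$$|E_n|\le B2^{-\kappa}\sum_{k\ge0}\Big(\frac5{16}\Big)^k\ell_k^\kappa\prod_{j=1}^k\Big(\frac{\ell_k}{\ell_{j-1}}\Big)^2.$$

Now $\ell_k^\kappa\le e^{k/8}$, and

$$\frac{\ell_k}{\ell_{j-1}}\le1+\frac18\log\frac{\kappa+k}{\kappa+j-1}\le\Big(\frac{k+1}j\Big)^{1/8}.$$

Since $(k+1)^k/k!\le e^k$, the $k$-th summand is at most $(5e^{3/8}/16)^k\le2^{-k}$. Hence $|E_n|\le2B2^{-\kappa}\le\varepsilon$.

**(b)** Let

$$b(q)=\tanh\frac{\pi(1-q)}{4\rho}\,\tanh\frac{\pi(1+q)}{4\rho},\qquad\Phi(q)=\frac B2\big(b(0)^{n+1}-b(q)^{n+1}\big).$$

The function $b$ is even and holomorphic on $|\operatorname{Im}q|<\rho$, with $|b|<1$ there. So $\Phi(0)=\Phi'(0)=0$, and $F_0$ is $(\rho,B)$-analytic everywhere. The first $n$ derivatives of $\Phi$ vanish at $1$. By Theorem 1, every first-order method has $|E_n|=\frac B2b(0)^{n+1}$.

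With $z=e^{-\pi/(2\rho)}<\frac14$, we have $-\log b(0)=2\log\frac{1+z}{1-z}\le\frac{4z}{1-z^2}\le5z$. Thus $|E_n|\ge\frac B2e^{-5(n+1)z}>\varepsilon$. ∎

## E Proofs for the Lagrangian Objective

### E.1 Proof of Proposition 1

The Eulerian case of Theorem 1 uses only the forward flow. Its profiles are multiples of $q^\nu$, which the step $\eta_1=1/\nu$ removes.

For the Lagrangian case, fix $t$ and put $H_n(z)=(-1)^nF_n(t,t+z,0)$ and $k_n=1/\eta_n$. Since $F^*(t,u,0)=0$,

$$H_0=\delta z^{k_1},\qquad H_n=\frac z{k_n}H_{n-1}'-H_{n-1}+\frac z{k_n}H_{n-1}^3.$$

Note that $k_a+k_b+k_c+1=k_{a+b+c-1}$. It follows by induction that $H_n=\sum_{i>n}A_{n,i}z^{k_i}$ is a polynomial with $A_{n,i}\ge0$. Indeed, step $n$ multiplies mode $i\ge n$ by $k_i/k_n-1\ge0$, which removes mode $n$. The cubic term adds nonnegative coefficients at indices at least $3n-1>n$.

Let $i_l=(3^l+1)/2$, so that $i_{l+1}=3i_l-1$ and $k_{i_{l+1}}=3k_{i_l}+1$. Put $b_l=A_{i_{l-1},i_l}$ for $l\ge1$. Then $b_1=\delta^3/\nu>0$.

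Step $i_{l-1}+1$ contributes at least $b_l^3/k_{i_l}$ to mode $i_{l+1}$. Each of the following $3^{l-1}-1$ steps, up to step $i_l$, at least doubles that coefficient. Thus $\beta_l=3^{-l}\log b_l$ satisfies

$$\beta_{l+1}\ge\beta_l+\tfrac19\log2-O(l\,3^{-l}),$$

so $\beta_l\to\infty$. Since $k_{i_l}=O(3^l)$, we get $H_{i_{l-1}}(z)\ge b_lz^{k_{i_l}}\to\infty$ for every $z>0$. ∎

### E.2 Proof of Theorem 5

Assume $L\ge1$ and fix $(t,u,x)\in\mathcal K$. All constants are uniform over $\mathcal K$. For the current iterate $F$ and $q\in[0,1]$, define

$$\psi(q)=F\big(t,t+q(u-t),x\big),\quad V(q,z)=(u-t)\,v\big(t+q(u-t),z\big),\quad p=\psi'-V(q,\psi).$$

A step of (2) is $\psi^+=\psi-\eta qp$. Hence $\psi(0)=x$ throughout, and

$$p^+=(1-\eta)p-\eta qp'+\eta qAp,\qquad A(q)=\int_0^1\partial_zV(q,\psi-\sigma\eta qp)\,d\sigma,$$

with $|A|\le L$. If $p=q^{\kappa-1}\chi$ for a smooth $\chi$, then

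$$p^+=q^{\kappa-1}\big((1-\eta\kappa)\chi-\eta q\chi'+\eta qA\chi\big).\tag{7}$$

We use the norms

$$|\chi|_{m,r}=\sup|\chi|+[\chi]_{m,r},\qquad\|\chi\|_{m,r}=\sum_{k=0}^m\frac{r^k}{k!}\sup_qe^{L(1-q)}|\chi^{(k)}(q)|.$$

The first is submultiplicative and bounded by the second, and $\|A\chi\|_{m,r}\le|A|_{m,r}\|\chi\|_{m,r}$. For $r\le1$, submultiplicativity and Grönwall's inequality give, respectively,

$$|p|_{m,r}\le2^{\kappa-1}\|\chi\|_{m,r},\qquad|F(t,u,x)-F^*(t,u,x)|\le\|\chi\|_{0,r}.\tag{8}$$

By analyticity, there are $R\ge1$ and $0<\bar r\le1$ such that the initial residual has $\|p\|_{m,\bar r}\le R$ for all $m$. We fix $R$ and decrease $\bar r$ as needed.

**Step 1 (coefficient bounds).** For sufficiently small $\bar r$, the following holds for all $m$ and all $r\le\bar r$:

$$|p|_{m,r}\le R\ \text{ and }\ \eta|p|_{m,r}\le\bar r\quad\Longrightarrow\quad|A|_{m,r}\le L+1\ \text{ and }\ [qA]_{m,r}\le\tfrac18.\tag{9}$$

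To see this, note that Grönwall's inequality confines $\psi$ and $\psi-\sigma\eta qp$ to a fixed ball. On that ball $|V|\le C_0$, and $V$ satisfies uniform analytic bounds. For curves $\gamma$ in the ball, Lemma 3 gives

$$[G(\cdot,\gamma)]_{k,r}\le C_1\big(r+[\gamma]_{k,r}\big),\qquad G\in\{V,\partial_zV\},$$

provided $r+[\gamma]_{k,r}$ is below a fixed threshold.

Put $C_2=R+C_0+1$. From $\psi'=V(\cdot,\psi)+p$ we obtain, for $k\le m$,

$$[\psi]_{k+1,r}\le r\big(R+C_0+[V(\cdot,\psi)]_{k,r}\big).$$

Choose $\bar r$ so that $(1+C_2)\bar r$ is below the threshold and $C_1(1+C_2)\bar r\le1$. Induction from $[\psi]_{0,r}=0$ then gives $[\psi]_{m,r}\le C_2\bar r$. Hence $[\psi-\sigma\eta qp]_{m,r}\le(C_2+2)\bar r$, and so $[A]_{m,r}=O(\bar r)$. Since $[qA]_{m,r}\le2[A]_{m,r}+L\bar r$, this proves (9).

**Step 2 (short steps).** Put $c_0=\min\{\bar r^2/8,\ \bar r/R,\ 1/(8L^2)\}$. Suppose $m\ge2$ and

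$$\|\chi\|_{m,r}\le R2^{1-\kappa},\qquad\bar r/2\le r\le\bar r,\qquad\eta(\kappa+m)\le c_0.$$

We claim that $p^+=q^{\kappa-1}\chi^+$ with

$$\|\chi^+\|_{m-2,\,re^{\eta/2}}\le e^{-\eta\kappa/2}\|\chi\|_{m,r}.\tag{10}$$

By (8), the bounds (9) apply. For $k\le m-2$, put $a=1-\eta(\kappa+k)\ge\frac12$. Differentiating (7),

$$(\chi^+)^{(k)}=a\chi^{(k)}-\eta q\chi^{(k+1)}+\eta qA\chi^{(k)}+\eta\sum_{i=1}^k\binom ki(qA)^{(i)}\chi^{(k-i)}.$$

By Taylor's formula, the first two terms equal $a\chi^{(k)}(q-\eta q/a)$ up to an error of at most $\eta^2\sup_{[0,q]}|\chi^{(k+2)}|$. In the weighted supremum, this shift absorbs the third term, because

$$ae^{-L\eta q/a}+L\eta q\le a+L^2\eta^2\le a+\eta/8.$$

Let $x_k$ and $x_k^+$ be the $k$-th summands of $\|\chi\|_{m,r}$ and $\|\chi^+\|_{m-2,r}$. Let $\alpha_i$ be the summands of $[qA]_{m,r}$. Using $\eta m\le r^2/2$, we obtain

$$x_k^+\le\big(1-\eta(\kappa+k-\tfrac18)\big)x_k+\frac{\eta(k+2)}2x_{k+2}+\eta\sum_{i=1}^k\alpha_ix_{k-i}.$$

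Multiply by $e^{\eta k/2}\le2$ and sum over $k\le m-2$. Since $\sum\alpha_i\le\frac18$, the coefficient of each $x_k$ is at most

$$e^{\eta k/2}\Big(1-\eta(\kappa-\tfrac18)-\frac{\eta k}2\Big)+\frac\eta4\le1-\eta(\kappa-\tfrac18)+\frac\eta4\le e^{-\eta\kappa/2}.$$

This proves (10).

**Step 3 (long steps).** Put $C_3=L+1+2/\bar r$. Choose $T\ge4$ with $e^{-T/2}\le\min\{\bar r/R,\ 1/(2C_3)\}$. Suppose $\|\chi\|_{m,\bar r}\le e^{-T/2}R2^{1-\kappa}$ and $\eta=1/\kappa$. Then (9) applies again, and (7) gives

$$p^+=q^\kappa\chi^+,\qquad\chi^+=(A\chi-\chi')/\kappa.$$

Let $\lambda=\kappa/(\kappa+1)$. Since $k\lambda^{k-1}\le1/(1-\lambda)=\kappa+1$, we have $\|\chi'\|_{m-1,\lambda\bar r}\le(\kappa+1)\|\chi\|_{m,\bar r}/\bar r$. Therefore

$$\|\chi^+\|_{m-1,\lambda\bar r}\le C_3\|\chi\|_{m,\bar r}\le R2^{-\kappa}.\tag{11}$$

**Step 4 (the schedule).** Let $K=\lceil\log_2(R/\varepsilon)\rceil$ and $\Theta=2T/c_0$. Define integers by

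$$J_K=K+1,\qquad J_{\kappa-1}=\big\lceil(J_\kappa+1)e^{\Theta/\kappa}\big\rceil\quad(\kappa=K,\dots,1).$$

Label the steps in order by $J=J_0-1,J_0-2,\dots,J_K$. Round $\kappa$ consists of the short steps $\eta=c_0/(2J)$ for $J_\kappa<J<J_{\kappa-1}$, followed by the long step $1/\kappa$ at label $J_\kappa$.

Before the step with label $J$ we track $m=2(J-K)\ge2$ derivatives. Thus $m$ drops by two per step, and every short step satisfies $\eta(\kappa+m)\le c_0$. The short steps of round $\kappa$ sum to at least

$$\frac{c_0}2\log\frac{J_{\kappa-1}}{J_\kappa+1}\ge\frac T\kappa.$$

We show by induction that round $\kappa$ starts with $p=q^{\kappa-1}\chi$ and $\|\chi\|_{m,r}\le R2^{1-\kappa}$, where $r=\bar r$ if $\kappa=1$ and $r=\bar r(\kappa-1)/\kappa$ otherwise. This holds initially. Apply (10) to each short step, capping the radius at $\bar r$. The norm decreases by a factor $e^{-T/2}$ or better. The radius reaches $\bar r$, since $e^{T/(2\kappa)}\ge\kappa/(\kappa-1)$ for $\kappa\ge2$. Then (11) gives the hypothesis for the next round.

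After round $K$, (8) and (11) bound the error by $R2^{-K}\le\varepsilon$. Finally, $J_\kappa\ge\kappa$ implies $J_{\kappa-1}\le J_\kappa e^{(\Theta+2)/\kappa}$, so

$$n=J_0-J_K\le(K+1)(eK)^{\Theta+2}\le C\log^C(1/\varepsilon).$$

Step $i$ has label $n+1+K-i$, which gives the stated schedule with $c=c_0/2$. ∎
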